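# The Speed of Approachability with Inactive Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehrer (2002) gave a geometric condition under which average payoffs approach the origin when only some coordinates are active at each stage. He asked whether the average over each coordinate's first $n$ active stages then has norm $O(n^{-1/2})$. The answer is negative on every non-trivial probability space. For bounded payoffs, we find the worst-case speed under his condition, up to constants depending on the space, on purely atomic spaces whose masses decay regularly. It is $1/\log n$ for two atoms, $\log\log n/\log n$ for any larger finite number, $(\log\log n)^{5/2}/\log n$ for masses $2^{-i}$, and $(\log n)^{-p/(p+2)}$ for masses of order $i^{-p}$, $p>1$. If the space has a non-atomic part, convergence can be arbitrarily slow.

## 1 Introduction

Blackwell (1956) showed how a player in a repeated game with vector payoffs can steer the average payoff to a target, with an error of order $n^{-1/2}$ after $n$ stages. Lehrer (2002) let the coordinates range over a probability space, and allowed each of them to be inactive at some stages. Every coordinate then has its own clock. He found a version of Blackwell's condition that still forces the averages to converge almost surely. This method underlies his results on infinitely many checking rules (Lehrer, 2001) and on wide range no-regret (Lehrer, 2003).

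Let $\tilde f_n$ be the average payoff over the first $n$ active stages of each coordinate. When the target is the origin, Lehrer's argument shows that $\sum_n\|\tilde f_n\|^2/n$ converges. In Section 7.2 of his paper he asks whether $\|\tilde f_n\|=O(n^{-1/2})$, as happens when all coordinates are always active.

We show that no power of $n$ is guaranteed, even in the plane, and we find the true speed. Let $r_n$ be the supremum of $\|\tilde f_n\|$ under Lehrer's condition, for payoffs bounded by 1. Its order is as follows, with constants that depend on the space.

| Probability space | Order of $r_n$ |
|---|---|
| one atom | $1/n$ |
| two atoms | $1/\log n$ |
| finitely many atoms, at least three | $\log\log n/\log n$ |
| atoms of masses $2^{-i}$ | $(\log\log n)^{5/2}/\log n$ |
| atoms of masses proportional to $i^{-p}$, $p>1$ | $(\log n)^{-p/(p+2)}$ |
| any space with a non-atomic part | $1$ |

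The third, fourth and fifth rows are cases of one formula (Theorem 4). In the last row each play still converges, but it may do so arbitrarily slowly.

To see the reason, regard the squared average of a coordinate as its energy. A coordinate dissipates energy only while its own clock runs. Lehrer's condition essentially forbids creating energy, but it allows passing energy to a coordinate whose clock is further ahead. Two coordinates can repeat this indefinitely by overtaking each other. Further coordinates can serve as relays that lengthen each jump.

Approachability with activation is surveyed by Perchet (2014), who reduces it to ordinary approachability for product sets when activation depends only on current actions. Kwon, Wan and Ziliotto (2023) obtain coordinate-specific rates from time-dependent inner products. For the related problem of sleeping experts, Gaillard, Stoltz and van Erven (2014) and Luo and Schapire (2015) obtain nearly square-root regret with other weights. Our lower bounds concern Lehrer's condition, not all strategies, so they do not conflict with these results. We know of no earlier answer to his question.

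Section 2 gives the definitions. Slow plays are constructed in Section 3, and matching upper bounds are proved in Section 4. Section 5 translates the examples into games.

## 2 Plays with Inactive Coordinates

Let $(\Omega,\mu,\mathcal F)$ be a probability space. Norms and inner products are those of $L_2(\mu)$, and $0/0$ means $0$.

**Definition 1** *A play is a sequence of random variables $(\chi_t,g_t)_{t\ge1}$ with $\chi_t\in\{0,1\}$ and $|g_t|\le\chi_t$, whose counter $N_t=\chi_1+\dots+\chi_t$ tends to infinity almost surely. Put $S_t=g_1+\dots+g_t$ and $f_t=S_t/N_t$, with $f_0=0$. The play is admissible if*

$$\Big\langle \frac{f_{t-1}}{N_t},\,g_t\Big\rangle\le0\quad\text{for every }t.\tag{2.1}$$

Inequality (2.1) is the stage-by-stage form of condition (d) in Theorem 1 of Lehrer (2002), where the counter is denoted $\tilde\chi_t$. A point $\omega$ is *active* when $\chi_t(\omega)=1$. Let $\tilde f_n(\omega)$ be the value of $f_t(\omega)$ when $N_t(\omega)=n$, and let

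$$r_n=\sup\{\|\tilde f_n\|:\text{ the play is admissible}\}.$$

Any finite admissible sequence extends to a play by adding zero payoffs. On a single atom, (2.1) gives $|S_t|\le1$, so $r_n=1/n$.

At an active point,

$$f_t^2-f_{t-1}^2=\frac{2f_{t-1}g_t}{N_t}-\frac{2f_{t-1}^2}{N_t}+\frac{(g_t-f_{t-1})^2}{N_t^2}.\tag{2.2}$$

We call $2f_{t-1}^2/N_t$ the *dissipation*. The last term is the *remainder*, and it is at most $4/N_t^2$. Integrating and summing gives Lehrer's estimate for admissible plays:

$$\sum_{m\ge1}\frac{\|\tilde f_{m-1}\|^2}{m}\le4.\tag{2.3}$$

If $\mu$ is purely atomic, we number its atoms so that their masses satisfy $\mu_1\ge\mu_2\ge\cdots$, with $\mu_i=0$ after the last atom. Put

$$\Lambda(a)=\sum_i\log_+\frac{\mu_i}{a},\qquad H(a)=\frac{\Lambda(a)}a.$$

On $(0,\mu_1]$ the function $H$ decreases continuously and strictly from $\infty$ to $0$.

**Definition 2 a.** *For $n\ge2$ define $\varepsilon_n$ and $J_n$ by*

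$$H(\varepsilon_n)=\log n,\qquad J_n=\#\{i:\mu_i\ge i^2\varepsilon_n^2\}.$$

**b.** *A purely atomic $\mu$ is regular if there are $p>1$ and $C$ such that $\mu_j\le C(i/j)^p\mu_i$ whenever $i\le j$.*

Below, $c,K,K'$ are positive constants that may change from line to line and may depend on $\mu$. The sign $\asymp$ denotes equality up to such constants for large values of the index. Since $H(\lambda a)\le H(a)/\lambda$ for $\lambda\ge1$,

$$\log n\ge cH(Ka)\ \Rightarrow\ \varepsilon_n\le K'a,\qquad\quad \log n\le KH(ca)\ \Rightarrow\ a\le K'\varepsilon_n.\tag{2.4}$$

**Remark.** Payoffs bounded by a non-zero $B\in L_2$ reduce to Definition 1: replace $g_t$ by $g_t/B$ and $\mu$ by $B^2\mu/\|B\|^2$.

## 3 Slow Approachability

### 3.1 Spaces with a non-atomic part

Here the summability in (2.3) is essentially the only restriction.

**Theorem 1** *Suppose that $\mu$ has a non-atomic part. Then, $\inf_n r_n>0$. Moreover, for every non-negative sequence with $\sum\alpha_k^2<\infty$ there is an admissible play such that $\|\tilde f_n\|\ge\alpha_k$ whenever $k$ is large and $2^k\le n<2^{k+1}$.*

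**Proof.** Choose disjoint sets $A,B$ in the non-atomic part, both of measure $w>0$. Let $\beta_k\ge0$, with $\beta_1=0$ and $\sum\beta_k^2\le1/8$. Put $x_t=\beta_k$ for $2^{k-1}\le t<2^k$, and let $\bar x_t$ be the average of $x_1,\dots,x_t$. The numbers $c_t=\bar x_{t-1}x_t/t$ satisfy

$$\sum_{t\ge2}c_t\le2\sum_{l\le k}2^{l-k}\beta_l\beta_k\le4\sum_k\beta_k^2\le\frac12.$$

So there are disjoint sets $A_t\subseteq A$ of measure $2wc_t$, for $t\ge2$.

The set $A_t$ is active at stage 1 with payoff $1$, at stage $t$ with payoff $-1$, and after stage $t$ with payoff $0$. All other points are always active, with payoff $x_t$ on $B$ and $0$ elsewhere. For $t\ge2$, the left side of (2.1) equals $wc_t-\mu(A_t)/2=0$.

If $2^k\le n<2^{k+1}$, then $\|\tilde f_n\|\ge\sqrt w\,\bar x_n\ge\sqrt w\beta_k/4$. For the first assertion take a single $\beta_k$ equal to $1/3$. For the second, take $\beta_k=4\alpha_k/\sqrt w$ for all sufficiently large $k$, and zero otherwise. ■

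### 3.2 Two coordinates

Now let $\mu$ be purely atomic, and put $b_i=\sqrt{\mu_i}$. Multiply the payoff, sum and average of atom $i$ by $b_i$, and denote the results by $h_i$, $s_i$ and $z_i$. Thus $|h_i|\le b_i$. If $z_i$ and $N_i$ are the values before a stage, (2.1) reads

$$\sum_{i\text{ active}}\frac{z_ih_i}{N_i+1}\le0.$$

The *energy* of $i$ is $z_i^2$. In these units, all remainders produced from counter value $m$ onward add up to at most $4/m$. We say that $i$ *holds* $a$ if $z_i=a>0$ and all other sums are zero.

We use three moves. Each is admissible and keeps all sums non-negative.

- *Waiting.* One coordinate is active, with payoff zero.
- *Clearing.* One coordinate is active, with payoff $-\min(b_i,s_i)$, until its sum is zero.
- *A push from $i$ to $j$*, allowed when $s_i\ge b_i$. Only $i$ and $j$ are active. Choose $h_i\in[-b_i,0]$ and $h_j\in[0,b_j]$ so that
$$-\frac{z_ih_i}{N_i+1}=\frac{z_jh_j}{N_j+1},$$
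with $h_i=-b_i$ or $h_j=b_j$. The common value is the *flow*. A coordinate whose payoff is at its bound is *saturated*.

By (2.2), apart from dissipation and remainders, a push moves energy equal to twice the flow from $i$ to $j$.

**Lemma 1** *Let $i\ne j$, let $b=\min(b_i,b_j)$, and let $m$ be an integer. Suppose that*

(a) *$i$ holds $a$, where $a\le b/100$ and $m\ge a^{-3}$; and*

(b) *$m/3\le N_i\le3m$ and $N_j\le m$.*

*Then, after $j$ waits until its counter is $m$, at most $6am/b$ pushes and one clearing stage make $j$ the holder, with*

$$a^2-145a^3/b\le z_j^2\le a^2+12/m.$$

**Proof.** Push from $i$ to $j$ as long as this is allowed. The total energy never exceeds $a^2+12/m\le4a^2$. In the first $T$ pushes, $i$ is saturated at most $3am/b$ times, and $j$ at most $s_j/b\le2a(m+T)/b$ times. Hence $T\le6am/b$.

Each push dissipates at most $24a^2/m$. Clearing $i$ discards at most $9/m^2\le a^3$. ■

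**Theorem 2** *Suppose that some event has probability strictly between 0 and 1. Then, $r_n\ge c/\log n$ for large $n$, and there is a single admissible play with $\limsup_n\|\tilde f_n\|\log n>0$.*

**Proof.** Using functions that are constant on the event and on its complement, we may assume that there are two atoms.

Fix a small $a_1$ and an integer $n_1\ge a_1^{-8}$. Give coordinate 1 the payoff $a_1n_1$ at the first stage, and let it wait until it holds $a_1$ with counter $n_1$. This one payoff exceeds its bound. Since (2.1) is homogeneous, we correct this at the end by dividing all payoffs by a fixed constant.

In round $j$, one coordinate holds $a_j$ with counter $n_j\ge a_j^{-8}$, and the other counter is at most $n_j$. Apply Lemma 1 with $m=3n_j$. The new holder has average $a_j+O(a_j^2)$. Let it wait, if necessary, until its average is at most $a_j-a_j^2$. It then holds $a_{j+1}$ with counter $n_{j+1}$, where

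$$a_j-Ka_j^2\le a_{j+1}\le a_j-a_j^2.\tag{3.1}$$

The pushes and this last wait multiply the counters by $1+O(a_j)$. Thus $3n_j\le n_{j+1}\le6n_j$, the other counter is at most $2n_j$, and the next round can start.

By (3.1), $1\le1/a_{j+1}-1/a_j\le K$. Therefore $a_j\asymp1/j\asymp1/\log n_j$, which gives the single play. For $n_j\le n<n_{j+1}$, stop before round $j$ and let the holder wait until its counter is $n$. Its average is then at least $a_j/6$. ■

### 3.3 A moving chain of relays

In Theorem 2, an energy loss of order $a^3$ multiplies the holder's counter by a constant. With at least three atoms, the same loss can multiply it by $e^{c\Lambda(Ka)}$.

For small $a$ put $\rho_i=\lfloor b_i/(200\sqrt a)\rfloor$. Let $k$ be half the number of atoms $i\ge3$ with $\rho_i\ge4$, rounded up. Then $1\le k\le1/a$. Call atoms $3,\dots,k+2$ the *main relays*, and the next $k-1$ atoms the *spare relays*. All relays have $\rho_i\ge4$. Put

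$$P=P(a)=\rho_3\cdots\rho_{k+2},\qquad A=100/b_2.$$

The main relays are the heavier half of the atoms counted above. So, for small $a$,

$$\log P(a)\ge\frac14\sum_{i\ge3}\log_+\frac{\mu_i}{800^2a}\ge c\Lambda(Ka).\tag{3.2}$$

We say that the counters are *below level $m$* if every main relay $i$ has counter at most $m\rho_3\cdots\rho_i$, and every other atom $i\ge3$ has counter at most $m$.

**Lemma 2** *Suppose that $\mu$ has at least three atoms, that $a$ is sufficiently small, and that*

(a) *one of the atoms 1 and 2, the source, holds $a$ with counter $N\ge a^{-8}$;*

(b) *the other, the target, has counter at most $N$; and*

(c) *the counters are below level $m=\lceil AaN/k\rceil$.*

*Then, for every integer $M\in[N,PN]$, finitely many moves make the target hold $a+O(a^2)$, with counter in $[M,(1+Aa)M]$. At the end the source has counter at most $2N$, the counters are below level $2^km$, and each relay that was used has counter at most $M/2$.*

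**Proof.** Put $m^*=mM/N$ and $y=a^{3/2}/k$. Note that $a^{-6}\le m\le2AaN/k\le N$. Let the target wait until its counter is $M$. Coordinates with non-zero sums will always have counters of at least $m$, so the total energy stays below $a^2+4/m\le4a^2$.

*The schedule.* We work in shifts $\sigma=0,\dots,k-1$. In shift $\sigma$, list the spare relays numbered $\sigma,\sigma-1,\dots,1$, and give them the *marks* $2m,4m,\dots,2^\sigma m$. After them list the main relays, giving relay $i$ the mark $2^\sigma m\rho_3\cdots\rho_i$. Thus each mark doubles from one shift to the next.

Cut the list after the first mark that is at least $m^*$. Let $m_1,\dots,m_r$ be the remaining marks, and put $m_0=m$. If atom $i$ is in position $l$, then

$$m_{l-1}\le m_l\le\frac{b_i}{200\sqrt a}\,m_{l-1},\qquad m_{r-1}\le m^*\le m_r.\tag{3.3}$$

Each listed relay waits until its counter equals its mark. The source, these relays and the target form a chain.

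Call relay $l$ *full* if its sum is at least $ym_l$. At each stage, the last full relay pushes to its successor. If none is full, the source pushes to the first relay. The shift ends as soon as one of the following occurs, all counts referring to the current shift:

1. the flow out of the source reaches $2a^2/k$;
2. the source has been saturated at least $m/5$ times;
3. the target has been saturated at least $m^*/5$ times;
4. the sum of the source is too small for a push.

Then all relays are cleared. In case 4 we also clear the source and stop.

*A relay's counter at most doubles in a shift.* The first $l$ relays start with zero energy, and their energy cannot become negative. So the flow leaving relay $l$ exceeds the flow out of the source by at most $2/m$. A single flow is at most $1/m$. Hence each link carries a total flow of at most $2a^2/k+3/m\le3a^2/k$.

Let atom $i$ be relay $l$. It receives only when it is not full, and sends only when it is. Since $ym_l\ge2$, its sum never exceeds $2ym_l$. Once the sum reaches $ym_l/2$, it stays at or above that value until clearing.

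Before that moment, the relay is saturated at most $ym_l/(2b_i)+1$ times. Afterwards, as long as its counter is below $2m_l$, each saturation carries a flow of at least $b_iy/(8m_l)$ on one of its two links. By (3.3), its number of saturations is therefore at most

$$\frac{ym_l}{2b_i}+1+\frac{6a^2}{k}\cdot\frac{8m_l}{b_iy}\le\frac{50\sqrt a\,m_l}{b_i}\le\frac{m_{l-1}}4.\tag{3.4}$$

The source is saturated at most $m/4$ times, and the target at most $m^*/4\le m_r/4$ times. In every push involving relay $l$, either it or a neighbor is saturated. So it takes part in at most $3m_l/4$ pushes. By induction on the stage, the proviso on the counters thus holds throughout, and the shift is finite.

Clearing takes at most $2ym_l/b_i+1\le m_l/4$ stages. The counter therefore ends at no more than $2m_l$, and the next shift can start. By (3.3), also $2m_l\le m^*/(100\sqrt a)\le M/2$.

*Case 4 occurs within $k$ shifts.* By (3.3) and (3.4), in $k$ shifts the source takes part in at most $km/2\le AaN$ pushes, and the target in at most $km^*/2\le AaM$.

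The total flow out of the source is at most $(a^2+4/N)/2\le0.6a^2$, so case 1 occurs at most $0.3k$ times. The source is saturated at most $aN/b_2\le km/100$ times in all, so case 2 occurs at most $k/20$ times. The target's sum is at most $4aM$. It is thus saturated at most $4aM/b_2\le km^*/25$ times, and case 3 occurs at most $k/5$ times. These three bounds add up to less than $k$.

*The loss of energy.* The source and the target each dissipate at most $8Aa^3$. In one shift a relay has average at most $2y$, so it dissipates at most $8y^2$ during pushes and discards at most $4y^2$ when cleared. There are at most $2k$ relays and $k$ shifts, so the relays lose at most $24k^2y^2=24a^3$. Clearing the source discards at most $N^{-2}$. The target therefore ends with energy $a^2+O(a^3)$. ■

### 3.4 The general lower bound

Different atoms reach their $n$-th active stage at different times. The same energy can therefore be counted many times in $\|\tilde f_n\|^2$. This is the origin of the factor $J_n$.

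**Theorem 3** *Suppose that $\mu$ is purely atomic, with at least three atoms. Then, $r_n\ge c\,\varepsilon_n\sqrt{J_n}$ for large $n$.*

**Proof.** Proceed in rounds as in Theorem 2, using Lemma 2 with $N=n_j$ and $M=P(a_j)n_j$ in place of Lemma 1. Again (3.1) holds, $a_j\asymp1/j$, and $M\le n_{j+1}\le2M$.

We must check that hypothesis (c) passes to the next round, whose parameters we mark with primes. Since $\rho_i'\ge\rho_i$ and $k'\ge k$, it suffices to show that $m'\ge2^km$. Now $m'\ge mPk/(4k')$ and $2^k\le\sqrt P$, so we need only $\sqrt P\ge4k'/k$. With finitely many atoms, $k'=k$ for small $a$, and $P\to\infty$ as $a\to0$. With infinitely many, $k'\le2/a$, while the first seven main relays alone give $P\ge a^{-3}$ for small $a$. So (c) persists if $a_1$ is small.

Summing (3.2) over the rounds between $j/2$ and $j$ gives $\log n_j\ge cH(Ka_j)$ for large $j$. Let $n_j\le n<n_{j+1}$. By (2.4), $a_j\ge c\varepsilon_n$.

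In round $j$ use $M=\min\{n,P(a_j)n_j\}$ instead, and stop when Lemma 2 ends. The holder's counter is in $[n/2,2n]$, and every atom $i\ge3$ has counter at most $n/2$. Scale down all payoffs so far, so that they obey their bounds and the holder has exactly $a=\eta\varepsilon_n$. Here $\eta>0$ may be any sufficiently small constant.

Now pass the energy successively to the atoms $i=3,\dots,J_n$. By the definition of $J_n$,

$$\sum_{i\le J_n}\frac a{b_i}\le\frac{aJ_n}{b_{J_n}}\le\eta.\tag{3.5}$$

For atom $i$, use Lemma 1 with $m=n-\lceil12an/b_i\rceil$, and then let $i$ wait until its counter is exactly $n$. The lemma applies as long as the amount held lies in $[a/2,2a]$, by (3.5) and because $\varepsilon_n\ge1/\log n$ for large $n$. It also shows that the pushes do not take the counter past $n$.

This step, including the wait, loses energy at most $Ka^3/b_i$. By (3.5), the total loss is at most $a^2/2$ if $\eta$ is small. The remainders total $O(1/n)$. So the amount held does stay in $[a/2,2a]$, and each of these atoms has energy at least $a^2/2$ at its $n$-th active stage.

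Hence $\|\tilde f_n\|^2\ge(J_n-2)a^2/2$. Since $J_n\ge3$ for large $n$, the theorem follows. ■

## 4 The Exact Speed of Convergence

### 4.1 A barrier for the energy

We first record that a large average forces dissipation. This is a quantitative form of the observation behind the criterion of Davenport, Erdős and LeVeque (1963). For every play, pointwise,

$$|\tilde f_m|^3\le32\sum_{m<l\le2m}\frac{\tilde f_{l-1}^2}{l}.\tag{4.1}$$

Indeed, from index $m$ on, consecutive averages differ by at most $2/m$. So the first $\lfloor m|\tilde f_m|/4\rfloor+1$ terms of the sum are each at least $\tilde f_m^2/(8m)$.

**Proposition 1** *Suppose that*

(a) *$\mu$ is purely atomic and $\sum_i\mu_i^\theta<\infty$ for some $0<\theta<1$; and*

(b) *in an admissible play, $a>0$ is given by $a^2=\max\big\{\max_i\mu_i\tilde f_n(i)^2,\ \int|\tilde f_n|^3d\mu\big\}$.*

*Then, with $K$ depending only on $\theta$,*

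$$\log n\le\frac Ka\Big(\Lambda(a)+\sum_i\min\{1,(\mu_i/a)^\theta\}\Big).$$

**Proof.** We show that energy can cross a long interval of logarithmic counter values only if enough of it is dissipated there.

Choose $\gamma\in(0,1)$ with $\gamma/\theta\le1-\gamma$ and $\theta(1+\gamma)<1$. Define

$$\delta(u)=\sum_{m\ge1}\frac{\|\tilde f_{m-1}\|^2}{m}e^{-\gamma|u-\log m|},\qquad\tau(U)=\int_U^\infty\delta(u)\,du.$$

By (2.3), $\tau\le8/\gamma$. Put $c_i=(\mu_i/a)^\theta$ and $u_{t,i}=\log\max\{1,N_t(i)\}$. The function

$$q_t(u)=\sum_i\min\{1,c_ie^{-\gamma|u-u_{t,i}|}\}$$

measures how crowded the counters are near $e^u$. Its integral does not depend on $t$:

$$L=\int_{\mathbb R}q_t=\frac2\gamma\Big(\theta\Lambda(a)+\sum_i\min\{1,c_i\}\Big).$$

Since $a\le1$, we have $c_i\ge\mu_i$, and so $L\ge2$.

Let $U\ge1$, let $V=U+2L\le\log n$, and put $\Delta=\tau(U)-\tau(V)$. We claim that, for some $K_0=K_0(\theta)$,

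$$a^2+\tau(V)\le K_0\big(\Delta^{2/3}+\sqrt{a\Delta}+e^{-U}\big).\tag{4.2}$$

*A moving cutoff.* We build a cutoff that is flat wherever the counters are crowded, by a running minimum as in F. Riesz's rising sun lemma. Put

$$\Psi_t(x)=\min_{v\ge x}\Big(v-\int_{-\infty}^vq_t\Big),\qquad\psi_t(x)=\min\Big\{1,\frac{(\Psi_t(x)-U)_+}{L}\Big\}.$$

Counters only increase, so $\Psi_t(x)$ is non-decreasing in $t$. Also $x-L\le\Psi_t(x)\le x$, and for $x<x'$,

$$0\le\Psi_t(x')-\Psi_t(x)\le\int_x^{x'}(1-q_t)_+.$$

Hence $\psi_t=0$ on $(-\infty,U]$ and $\psi_t=1$ on $[V,\infty)$. The function $\psi_t$ is Lipschitz, and almost everywhere

$$0\le\psi_t'(u)\le\frac1L\,\mathbf 1\{U\le u\le V,\ q_t(u)<1\}.\tag{4.3}$$

The weights $w_t(i)=\psi_t(u_{t,i})$ are non-decreasing in $t$. Multiply (2.2) by $w_t$, integrate, and sum by parts. For every $T$,

$$\int w_Tf_T^2\,d\mu+2\sum_{t\le T}\int w_t\chi_t\frac{f_{t-1}^2}{N_t}\,d\mu\le I_1+2I_2+8e^{-U},\tag{4.4}$$

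where

$$I_1=\sum_t\int(w_t-w_{t-1})f_{t-1}^2\,d\mu,\qquad I_2=\sum_t\Big(\int w_t\frac{f_{t-1}g_t}{N_t}\,d\mu\Big)_+.$$

*Bounding $I_1$.* The weight of $i$ can change at stage $t$ only if $e^{U-1}\le N_{t-1}(i)\le e^V$, and its total change is at most 1. So $I_1\le\int F^2d\mu$, where $F=\max\{|\tilde f_m|:e^{U-1}\le m\le e^V\}$. By (4.1),

$$\int F^3d\mu\le32\sum_{e^{U-1}<l\le2e^V}\frac{\|\tilde f_{l-1}\|^2}l\le K\Delta.$$

Hölder's inequality gives $I_1\le K\Delta^{2/3}$.

*Bounding $I_2$.* Put $\phi_{t,i}=\mu_if_{t-1}(i)g_t(i)/N_t(i)$ and $\Phi_t(u)=\sum_{i:\,u_{t,i}>u}\phi_{t,i}$. The $t$-th integral in $I_2$ equals $\int\psi_t'(u)\Phi_t(u)\,du$. By (2.1), we also have $\Phi_t(u)\le-\sum_{i:\,u_{t,i}\le u}\phi_{t,i}$.

Fix $u\in[U,V]$. Let $\alpha_t$ and $\beta_t$ be the sums of $\mu_ie^{\gamma|u-u_{t,i}|}/N_t(i)$ over the active atoms with $u_{t,i}>u$ and with $u_{t,i}\le u$, respectively. Applying the Cauchy–Schwarz inequality on each side of $u$,

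$$\Phi_t(u)\le\sqrt{\min(\alpha_t,\beta_t)\,\delta_t},\qquad\text{where}\quad\delta_t=\sum_{i\text{ active}}\frac{\mu_if_{t-1}(i)^2}{N_t(i)}e^{-\gamma|u-u_{t,i}|}.$$

Note that $\sum_t\delta_t=\delta(u)$.

Suppose that $q_t(u)<1$. Raising its terms to the power $1/\theta$ gives $\sum_i\mu_ie^{-\gamma|u-u_{t,i}|/\theta}\le a$. By the choice of $\gamma$, $\alpha_t\le ae^{-u}$. Therefore

$$\min(\alpha_t,\beta_t)\le ae^{-u}\sum_{\substack{i\text{ active}\\ N_t(i)\le e^u}}\min\Big\{1,\frac{\mu_i}a\Big(\frac{e^u}{N_t(i)}\Big)^{1+\gamma}\Big\}.$$

Each atom is active with a given counter value only once. Using $\min(1,x)\le\min(1,x^\theta)$ and $\theta(1+\gamma)<1$, we get

$$\sum_{t:\,q_t(u)<1}\min(\alpha_t,\beta_t)\le ae^{-u}\sum_i\sum_{m\le e^u}\min\big\{1,c_i(e^u/m)^{\theta(1+\gamma)}\big\}\le KaL.$$

Now (4.3) and the Cauchy–Schwarz inequality, first in $t$ and then in $u$, give

$$I_2\le\frac1L\int_U^V\sqrt{KaL\,\delta(u)}\,du\le K\sqrt{a\Delta}.$$

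*Proof of (4.2).* Let $R$ be the right side of (4.4). Taking $T$ to be the time at which atom $i$ reaches counter $n$ gives $\mu_i\tilde f_n(i)^2\le R$. Letting $T\to\infty$ gives $2\sum_{m\ge e^V}\|\tilde f_{m-1}\|^2/m\le R$. With (4.1), these imply $a^2\le16R$.

Splitting the series that defines $\delta$ at $m=e^V$ gives $\tau(V)\le(R+\delta(V))/\gamma$. Since $\delta\ge\delta(V)/e$ on $[V-1,V]$, we have $\delta(V)\le e\Delta\le K\Delta^{2/3}$. This proves (4.2).

*Iteration.* Let $U_0=\max\{1,\log(2K_0/a^2)\}$, $U_j=U_0+2jL$ and $x_j=a^2+\tau(U_j)$. If $U_{j+1}\le\log n$, then (4.2) gives

$$x_{j+1}\le2K_0\big((x_j-x_{j+1})^{2/3}+x_{j+1}^{1/4}(x_j-x_{j+1})^{1/2}\big).$$

Hence $x_j-x_{j+1}\ge c\,x_{j+1}^{3/2}$. Because $x_j\le1+8/\gamma$, it follows that $x_{j+1}^{-1/2}-x_j^{-1/2}\ge c$. But $x_j^{-1/2}\le1/a$, so there are at most $K/a$ such indices. Therefore $\log n\le U_0+2L(1+K/a)\le KL/a$. ■

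### 4.2 Three or more atoms

**Theorem 4** *Suppose that $\mu$ is purely atomic and regular, with at least three atoms. Then,*

$$r_n\asymp\varepsilon_n\sqrt{J_n}.$$

**Proof.** The lower bound is Theorem 3. For the upper bound, choose $\theta\in(1/p,1)$, take an admissible play with $\tilde f_n\ne0$, and define $a$ as in Proposition 1.

For large $n$ the proposition forces $a\le\mu_1$. Let $d\ge1$ be the number of atoms of mass at least $a$. By regularity,

$$\sum_i\min\{1,(\mu_i/a)^\theta\}\le d+C^\theta\sum_{j>d}\Big(\frac{d+1}j\Big)^{p\theta}\le Kd.$$

Since $\Lambda(a)+d\le\Lambda(a/e)$, the proposition gives $\log n\le KH(a/e)$. By (2.4), $a\le K\varepsilon_n$.

Write $J=J_n$. Regularity and the definition of $J_n$ give

$$\sum_{i>J}\mu_i\le K(J+1)\mu_{J+1}\le K(J+1)^3\varepsilon_n^2.$$

Each of the first $J$ atoms contributes at most $a^2$ to $\|\tilde f_n\|^2$. Applying Hölder's inequality to the others,

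$$\|\tilde f_n\|^2\le Ja^2+a^{4/3}\Big(\sum_{i>J}\mu_i\Big)^{1/3}\le KJ\varepsilon_n^2.\qquad■$$

**Corollary 1**

(a) *If $\mu$ consists of finitely many atoms, at least three, then $r_n\asymp\log\log n/\log n$.*

(b) *If $\mu_i=2^{-i}$, then $r_n\asymp(\log\log n)^{5/2}/\log n$.*

(c) *If $\mu$ is purely atomic and $\mu_i\asymp i^{-p}$ with $p>1$, then $r_n\asymp(\log n)^{-p/(p+2)}$.*

**Proof.** All three measures are regular. As $a\to0$, the order of $\Lambda(a)$ is respectively $\log(1/a)$, $\log^2(1/a)$ and $a^{-1/p}$. So the order of $\varepsilon_n$ is

$$\frac{\log\log n}{\log n},\qquad\frac{(\log\log n)^2}{\log n},\qquad(\log n)^{-p/(p+1)}.$$

The corresponding orders of $J_n$ are $1$, $\log\log n$ and $\varepsilon_n^{-2/(p+2)}$. ■

### 4.3 Two atoms

Without a relay, the iterated logarithm disappears.

**Theorem 5** *Suppose that $\mu$ consists of two atoms. Then, $r_n\asymp1/\log n$.*

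**Proof.** The lower bound is Theorem 2. For the upper bound we use the units of Section 3.2, now with a time index. When $j$ alone is active, (2.1) shows that $\max\{1,|s_t(j)|\}$ does not increase. Hence, for $i\ne j$ and $v\le u$,

$$|s_u(j)|\le|s_v(j)|+1+N_u(i)-N_v(i).\tag{4.5}$$

Let $n$ be large. Suppose that one coordinate reaches counter $n$ at time $t_1$, with $|z|=a\ge1/\log n$. It suffices to show that $a\le K/\log n$.

By (4.5), both counters are at least $an-1$ at time $t_1$. Let $t_0\le t_1$ be the first time both are at least $\sqrt n$. On $[t_0,t_1]$ put

$$E_t=\sum_i\big(z_t(i)^2+4/N_t(i)\big).$$

By (2.1) and (2.2),

$$E_t\le E_{t-1}-2\sum_{i\text{ active}}\frac{z_{t-1}(i)^2}{N_t(i)}.\tag{4.6}$$

In particular, $a^2\le E_t\le2$ and $\sum_iz_t(i)^2\ge0.99E_t$.

At time $t_0$, call a coordinate with the largest $|z|$ the *leader*. A leader $i$ hands over to the other coordinate $j$ as soon as $|z_t(j)|\ge2|z_t(i)|$. Consider a period $[v,u]$ led by $i$, which ends in a handover or at $t_1$. Put

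$$\lambda=\log\frac{N_u(i)}{N_v(i)},\qquad\eta=E_u^{-1/2}-E_v^{-1/2}.$$

For $v\le t<u$ we have $z_t(i)^2\ge E_t/6$. So (4.6) gives $\log(E_v/E_u)\ge\lambda/6$, and hence

$$\lambda\le12\sqrt{E_v}\,\eta.\tag{4.7}$$

Suppose that the period ends in a handover, and put $\rho=N_u(j)/N_u(i)$. Then $z_v(j)^2\le E_v/2$ and $z_u(j)^2\ge3E_u/4$. There are two cases.

- If $E_u\le3E_v/4$, then $\eta\ge E_u^{-1/2}/8$. Applying (4.5) from time 0 gives $\rho\le2/|z_u(j)|\le24\eta$.
- Otherwise $|z_u(j)|-|z_v(j)|\ge\sqrt{E_v}/25$, so $|s_u(j)|-|s_v(j)|\ge N_u(j)\sqrt{E_v}/25\ge2$. By (4.5), $N_u(i)-N_v(i)\ge N_u(j)\sqrt{E_v}/50$. Thus $\lambda\ge\rho\sqrt{E_v}/50$, and (4.7) gives $\rho\le600\eta$.

In every period, including its handover, the logarithm of the leader's counter therefore grows by at most $K\eta$. The numbers $\eta$ add up to at most $1/a$.

The first leader has $|z|\ge a/2$, so by (4.5) its counter is at most $K\sqrt n/a$. The last leader has counter at least $an-1$. Hence $\log(ca^2\sqrt n)\le K/a$. Since $a\ge1/\log n$, this gives $a\le K/\log n$. ■

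## 5 Games with Inactive Coordinates

The examples above are plays of a game against Lehrer's strategy. At stage $t$, with $\chi_t$ known, player 1 names $v\in L_2$. Player 2 names a random variable $g$ with $|g|\le1$, together with the next active set. The payoff is $\chi_tg$ if $\langle v,\chi_tg\rangle\le0$, and zero otherwise. No coordinate is active at the opening stage.

Naming $v=f_{t-1}/N_t$ is a strategy of the kind constructed in Theorem 6 of Lehrer (2002), for the target $\{0\}$ and with no error terms. Against it, player 2 can generate every admissible play and no other play. Its worst-case error is therefore exactly $r_n$.

All averages in Section 3 are non-negative, so their projection on the negative orthant is the origin. The lower bounds thus hold also for the orthant, which is the target in no-regret problems.

## 6 Final Remarks and Comments

### 6.1 The role of the weights

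Condition (2.1) uses, roughly, the direction $S/N^2$. Suppose instead that $\langle S_{t-1}/N_t^\kappa,g_t\rangle\le0$ for some $1<\kappa<2$. Expanding the square gives $\int S_t^2N_t^{-\kappa}d\mu\le\sum_m m^{-\kappa}$. On a finite space this yields $\|\tilde f_n\|=O(n^{\kappa/2-1})$. So on finite spaces, an arbitrarily small reduction of the exponent restores a polynomial rate.

### 6.2 Irregular masses

Theorem 3 holds for every purely atomic measure with at least three atoms, but we proved the matching upper bound only for regular ones. The exact speed for masses such as $\mu_i\asymp1/(i\log^2i)$ remains open.
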